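# MINIMAX RATES FOR WAVELET NEURAL NETWORKS OF ARBITRARY WIDTH UNDER CENSORING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wavelet neural network applies one hidden layer to wavelet features of the covariate. We determine how fast the functions represented by such networks can be estimated when the width is unrestricted, the outer weights have bounded absolute sum, and the inner weights correspond to Hölder smoothness $\beta>1$. For rectified neurons, and for threshold neurons with nondegenerate zero sets, we find the minimax $L^2$ rate in every dimension $d\ge2$ and for any number of coordinates per feature. The upper and lower bounds agree up to constants, except at no more than two values of $\beta$, where they differ by a factor $\log n$. Weighted least squares over the networks attains the upper bound. We assume a bounded response, a bounded design density, and independent left and right censoring satisfying a positivity condition. With univariate features the squared error is $o(n^{-1/2})$ in every dimension. On the same class, sums of a wavelet series and a plain shallow network with bounded activation have rate exponent $O(1/d)$ if their absolute coefficient sum is polynomial in $n$.

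**Keywords.** Wavelet neural networks, nonparametric regression, twice censoring, minimax rates, metric entropy, convex hulls, adaptation

**2020 Mathematics Subject Classification.** Primary 62G08; Secondary 62N01, 41A46, 68T07

## 1. Introduction

Let $q(x)=\mathbb E[Y\mid X=x]$ be an unknown function of $d$ variables, to be estimated from a sample in which the response may be censored on either side. To judge a flexible estimator, one must know which functions it represents and how many observations it needs to learn them. For wavelet series and for networks with one hidden layer, these questions have sharp answers. This paper treats their combination.

Regression under the twice-censoring scheme of Patilea and Rolin [18] was studied by Kebabi, Laroussi, and Messaci [10] with least squares, by Douas, Laroussi, and Kharfouchi [6] with wavelets, and by Idiou, Bourezaz, and Laroussi [8] with a plain neural network. Douas and Kharfouchi [5] then proposed a Wavelet Neural Network (WNN), whose neurons act on wavelet features, and argued that it combines the advantages of both methods. Their risk bound contains an unspecified approximation exponent, is never of smaller order than $n^{-1/2}$, and requires fewer parameters than observations. It therefore leaves open what the hidden layer gains and what it costs.

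Without censoring, the closest sharp results concern either affine neurons or a bounded number of nonlinear ones. Siegel and Xu [20] determined the metric entropy of the convex hull of the functions $(w^\top x+b)_+^k$. For $k=1$, Parhi and Nowak [17] and Yang and Zhou [23] obtained the minimax rate $n^{-(d+3)/(2d+3)}$ up to logarithms. Korostelev and Tsybakov [12] and Imaizumi and Fukumizu [9] treated a fixed number of curved edges, and Schmidt-Hieber [19] treated compositions of a fixed number of smooth functions. Nakhleh and Nowak [16] gave complexity bounds for deep classes of infinite width. For arbitrarily many smooth nonlinear neurons one can apply the general theory of convex hulls [3, 4]. That theory gives the right exponent when a single neuron is already harder to estimate than $n^{-1/2}$, but it cannot give an exponent above $1/2$.

The present paper finds the exponent throughout. Suppose that each wavelet feature involves $t$ coordinates and that the inner functions have smoothness $\beta>1$. Put $\kappa=\min(t,d-1)/\beta$. For rectified neurons with bounded total outer weight, the minimax rate is

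$$
n^{-\frac{d+3-\kappa}{2d+3-\kappa}}+n^{-\frac{d+2\beta-t}{2d+2\beta-t}}+n^{-\frac{2\beta}{2\beta+t}}.
$$

For threshold neurons with nondegenerate zero sets, which produce functions with infinitely many curved edges, it is

$$
n^{-\frac{d+1-\kappa}{2d+1-\kappa}}+n^{-\frac1{1+\kappa}}.
$$

These statements hold under the boundedness, independence and positivity assumptions of Section 3, with a gap of $\log n$ at the critical values of $\beta$. In each formula the last term is the classical rate for one neuron [12, 21]. To our knowledge, the rates are new whenever their exponent exceeds $1/2$, even for uncensored data.

The upper bounds are attained by inverse probability weighted (IPW) least squares, however large the width. Away from the critical values, a data-driven version attains them without knowledge of $\beta$, $t$ or the type of neuron. We also show that in high dimension the WNN is polynomially better than sums of plain networks and wavelet series with polynomially bounded coefficients.

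Section 2 defines the model and the estimator, and Section 3 lists the assumptions. The main theorem is proved in Section 4. Section 5 contains the comparison with plain networks and wavelet series, and Section 6 describes what remains open.

## 2. Model, WNN Class, and Estimator

### 2.1. Regression model and double censoring.

The covariate $X$ has law $\mu$ on $\Omega=[0,1]^d$, where $d\ge2$. Given censoring variables $L$ and $R$, we observe $(X,Z,A)$, where

$$
Z=\max(\min(Y,R),L),\qquad
A=\begin{cases}0&\text{if }L<Y<R,\\ 1&\text{if }L<R\le Y,\\ 2&\text{if }\min(Y,R)\le L.\end{cases}\tag{2.1}
$$

The sample consists of $3n$ independent copies, divided into three blocks of size $n$. The first block gives the censoring weights, the second fits the network, and the third is used only for adaptation.

We write $F_V$ for the distribution function of a variable $V$, and $S_V=1-F_V$. We set $|\nabla u|=\max_i|\partial_iu|$, $z_+^1=\max(z,0)$ and $z_+^0=\mathbf 1_{\{z>0\}}$. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $d$, the wavelets and the fixed parameters in Section 3.

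### 2.2. Wavelet feature map.

Fix an integer $r\ge d$, and let $t\in\{1,\dots,d\}$ and $1<\beta\le r$. Let $(\psi_{j,l})_{j\ge0}$ be a compactly supported orthonormal tensor-product wavelet basis of $L^2(\mathbb R^t)$, of class $C^{r+1}$. The scaling functions are included in level $0$, and the wavelets are orthogonal to polynomials of degree at most $r$. At level $j$ we keep the $O(2^{jt})$ functions whose supports meet $[0,1]^t$.

The features are the values $\psi_{j,l}(x_I)$, where $I$ runs over the sets of $t$ coordinates. The choice $t=d$ corresponds to [5], and $t=1$ gives univariate features. Let $\mathcal U$ be the set of *inner functions*

$$
u(x)=w_0+\sum_{I}\sum_{j,l}w_{I,j,l}\,\psi_{j,l}(x_I),\qquad |w_0|\le1,\quad |w_{I,j,l}|\le2^{-j(\beta+t/2)}.\tag{2.2}
$$

Thus each component of $u$ lies in a ball of the Hölder–Zygmund space $B^\beta_{\infty,\infty}$. The set $\mathcal U$ is convex, symmetric and compact in $C^1(\Omega)$. Let $\mathcal U_J$ consist of the sums restricted to $j\le J$. The truncation $u^J\in\mathcal U_J$ of $u$ satisfies

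$$
\|u-u^J\|_\infty\lesssim2^{-J\beta},\qquad \|\nabla(u-u^J)\|_\infty\lesssim2^{-J(\beta-1)}.\tag{2.3}
$$

For a smooth function $v$ on $\mathbb R^t$ and $0<h\le1$, we have

$$
\|\partial^\alpha v\|_\infty\lesssim h^{\beta-|\alpha|}\ \text{ for all }|\alpha|\le r+1\quad\Longrightarrow\quad c\,v(x_I)\in\mathcal U.\tag{2.4}
$$

Indeed, the vanishing moments give $|\langle v,\psi_{j,l}\rangle|\lesssim2^{-jt/2}h^\beta\min\{1,(2^jh)^{-r-1}\}$, which is at most $2^{-j(\beta+t/2)}$. Using a cutoff, we see that $\mathcal U$ also contains a fixed multiple of every sum of $d$ univariate quadratics with bounded coefficients.

### 2.3. WNN function class.

Put $\mathcal U^\tau=\{u\in\mathcal U:|u|+|\nabla u|\ge\tau\text{ on }\Omega\}$ and $\sigma(z)=\min(z_+,1)$. The index $k=1$ refers to rectified neurons and $k=0$ to threshold neurons.

**Definition 2.1.** The *infinite-width classes* are

$$
\mathcal F_k=\Big\{a_0+\int u_+^k\,\nu(\mathrm du):\ |a_0|\le B,\ \|\nu\|_{\mathrm{TV}}\le B\Big\},\tag{2.5}
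$$

where $\nu$ is a signed measure on $\mathcal U$ if $k=1$, and on $\mathcal U^\tau$ if $k=0$. The *network classes* of width $M$ and resolution $J$ are

$$
\mathcal H_1=\Big\{a_0+\sum_{m=1}^Ma_m(u_m)_+:u_m\in\mathcal U_J\Big\},\quad
\mathcal H_0=\Big\{a_0+\sum_{m=1}^Ma_m\sigma(nu_m):u_m\in\mathcal U_J\cap\mathcal U^{\tau/2}\Big\},\tag{2.6}
$$

with $|a_0|\le B$ and $\sum_{m\ge1}|a_m|\le B$.

*Remark 2.2.* Since $u_+=C\sigma(u/C)$ for $u\in\mathcal U$ and large $C$, both network classes use the bounded Lipschitz activation $\sigma$. They have the architecture of [5], with different constraints on the weights. No nondegeneracy is imposed when $k=1$. By Taylor's formula, a multiple of $\mathcal F_1$ contains every series $\sum_mG_m(u_m)$ with $u_m\in\mathcal U$ and $\sum_m\|G_m\|_{C^2}\le1$. For $t=1$ these are superpositions of Kolmogorov–Arnold form with any number of terms.

### 2.4. Censoring estimators.

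We use an exponential form of the Patilea–Rolin estimators, truncated at the constant $c_0$ of Assumption 3. Let $P_n$ be the empirical measure of the first block, and let $\widehat H(z)=P_n\{Z\le z\}$. Define

$$
\widehat F(z)=\max\Big\{c_0,\exp\Big(-P_n\frac{\mathbf 1_{\{A=2,Z>z\}}}{\widehat H(Z)}\Big)\Big\},\qquad
\widehat V(z)=P_n\frac{\mathbf 1_{\{A\ne2,Z\ge z\}}}{\widehat F(Z)},\tag{2.7}
$$

$$
\widehat S(z)=\max\Big\{c_0,\exp\Big(-P_n\frac{\mathbf 1_{\{A=1,Z\le z\}}}{\widehat F(Z)\widehat V(Z)}\Big)\Big\}.\tag{2.8}
$$

### 2.5. WNN estimator.

The estimator $\hat q_n$ minimizes over $\mathcal H_k$ the IPW risk

$$
\frac1n\sum_i\frac{\mathbf 1_{\{A_i=0\}}\,|g(X_i)-Z_i|^2}{\widehat F(Z_i)\widehat S(Z_i)},\tag{2.9}
$$

summed over the second block. A minimizer exists by compactness. The default resolution is

$$
J_n=\Big\lceil\frac{\log_2n}{\beta+t'}\Big\rceil\ \ (k=0),\qquad J_n=\Big\lceil\frac{\log_2n}{2\beta+t}\Big\rceil\ \ (k=1),\qquad t':=\min(t,d-1).\tag{2.10}
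$$

To define the adaptive estimator $q_n^*$, compute $\hat q_n$ with $M=n$ and $J=J_n$ for every $k$, every $t$, and every $\beta\in(1,r]$ that is a multiple of $1/\lceil\log n\rceil$. Then select the candidate that minimizes (2.9) on the third block.

## 3. Assumptions

**Assumption 1.** The pair $(X,Y)$ and the variables $L$ and $R$ are mutually independent.

**Assumption 2.** The laws of $L$ and $R$ have no atoms.

**Assumption 3.** There are $0<a<b$ and a known $c_0\in(0,1)$ such that $a\le Y\le b$, $F_L(a)\ge c_0$, $S_R(a)=1$ and $S_R(b)\ge c_0$.

**Assumption 4.** The law $\mu$ has a density bounded by a constant $C_\mu\ge1$.

**Assumption 5.** The parameters satisfy $1\le t\le d$, $1<\beta\le r$, $B\ge b$ and $0<\tau\le\tau_0$, where $\tau_0\in(0,1]$ depends only on $d$ and the wavelets.

*Remark 3.1.* Assumption 3 makes explicit the positivity on which IPW relies. Uncensored data are included, by taking $L<a$ and $R>b$. The design density need not be bounded below. The bound $\tau_0$ only ensures that the explicit neurons in our lower bounds belong to $\mathcal U^\tau$.

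## 4. Main Theorem and Proof

Recall that $\kappa=t'/\beta$, and set

$$
\mathcal R_0(n)=n^{-\frac{d+1-\kappa}{2d+1-\kappa}}+n^{-\frac1{1+\kappa}},\qquad
\mathcal R_1(n)=n^{-\frac{d+3-\kappa}{2d+3-\kappa}}+n^{-\frac{d+2\beta-t}{2d+2\beta-t}}+n^{-\frac{2\beta}{2\beta+t}}.\tag{4.1}
$$

Call $\beta$ *critical* if $k=0$ and $\kappa=1$, or if $k=1$ and $2\beta-t\in\{0,\,3-\kappa\}$.

**Theorem 4.1.** *Let $k\in\{0,1\}$. Under Assumptions 1–5, the following hold for all large $n$.*

(i) Upper bound: *For every $q\in\mathcal F_k$, every $M\ge1/\mathcal R_k(n)$ and $J=J_n$,*

$$
\mathbb E\|\hat q_n-q\|^2_{L^2(\mu)}\le C\,\mathcal R_k(n),\tag{4.2}
$$

*with an additional factor $\log n$ if $\beta$ is critical. If $k=0$ or $2\beta>t$, the same holds for every $J\ge J_n$.*

(ii) Adaptation: *If $\beta$ is not critical, then $q_n^*$ satisfies (4.2) for every $q\in\mathcal F_k$.*

(iii) Lower bound: *Let $\mu$ be uniform, and fix the laws of $L$ and $R$. For every estimator there is a law of $Y$ given $X$, with $a\le Y\le b$ and $q\in\mathcal F_k$, under which its risk is at least $c\,\mathcal R_k(n)$. This remains true if all responses are observed.*

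*Remark 4.2.* Let $k=1$ and let $\beta$ be noncritical. For $t=d$, the rate equals the single-function rate $n^{-2\beta/(2\beta+d)}$ exactly when

$$
\beta<\tfrac14\big(d+3+\sqrt{d^2-2d+17}\big).
$$

Below this threshold, a hidden layer of infinite width costs nothing in rate. For $t=1$, the second term of $\mathcal R_1$ dominates when $\beta<1+1/\sqrt2$, and the first when $\beta>1+1/\sqrt2$. For $t=1$ the exponents of $\mathcal R_0$ and $\mathcal R_1$ exceed $1/2$ for all $d$ and all $\beta>1$.

*Proof of Theorem 4.1.* We first remove the censoring from the problem. Put $\varrho=F_LS_R/(\widehat F\widehat S)$.

**Lemma 4.3.** *If $Y$ is independent of the first block, then $\mathbb E(\varrho(Y)-1)^2\lesssim(\log n)^2/n$.*

*Proof.* Let $W=\min(Y,R)\in[a,b]$. Put $H=F_Z=F_LF_W$ and $V(z)=\mathbb P(W\ge z)=\mathbb P(Y\ge z)S_R(z)$. By Assumptions 1 and 2,

$$
\mathbb P(A=2,Z\in\mathrm dz)=H\frac{\mathrm dF_L}{F_L},\quad
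\mathbb P(A\ne2,Z\in\mathrm dz)=F_L\,\mathrm dF_W,\quad
\mathbb P(A=1,Z\in\mathrm dz)=F_LV\frac{\mathrm dF_R}{S_R}.
$$

Let $\eta=(\log n)/n$, and consider the sets $G$ that restrict $Z$ to an interval and $A$ to a subset of $\{0,1,2\}$. The relative deviation inequality for VC classes [1, Section 5] shows that, with probability at least $1-1/n$, all of them satisfy $|(P_n-P)G|\lesssim\sqrt{\eta PG}+\eta$. We work on this event. Its complement contributes $O(1/n)$, because $\varrho$ is bounded.

Let $\varphi$ be $\mathbf 1_G$ times at most three nonnegative monotone functions of $Z$, and let $\Phi$ be the product of their suprema on $G$. Integrating over their level sets and using the Cauchy–Schwarz inequality gives

$$
|(P_n-P)\varphi|\lesssim\sqrt{\eta\Phi\,P\varphi}+\eta\Phi.\tag{4.3}
$$

Set $e_1=\min(1,\sqrt{\eta/H})$ and $e_2=\min(1,\sqrt{\eta/V})$. Let $z\ge a$. If $e_1(z)$ is below a small constant, then $\widehat H/H=1+O(e_1(z))$ on $[z,\infty)$. Apply (4.3) to $\mathbf 1_{\{A=2,Z>z\}}/H(Z)$, whose mean is $-\log F_L(z)\le\log(1/c_0)$. This gives $|\widehat F-F_L|(z)\lesssim e_1(z)$. The same bound is trivial when $e_1(z)$ is not small.

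Now fix $y\in[a,b]$ with $e_2(y)$ small. Let $\widetilde V$ be $\widehat V$ with $F_L$ in place of $\widehat F$. By (4.3), $\widetilde V/V=1+O(e_2(y))$ on $[a,y]$. The ratio $\widehat V/\widetilde V$ lies in $[c_0,1/c_0]$, and it equals $1+O(e_1)$ because $e_1$ is nonincreasing. Hence

$$
\frac1{\widehat F\widehat V}=\frac{1+O(e_1+e_2(y))}{F_LV}\quad\text{on }[a,y].
$$

Apply (4.3) to $\varphi=\mathbf 1_{\{A=1,\,a\le Z\le y\}}/(F_LV)(Z)$ and to $\varphi e_1$. Both deviations are $O(e_2(y))$. Moreover $P\varphi=-\log S_R(y)$. Since $H\ge c_0F_R$ on $[a,b]$, we also have $P(\varphi e_1)\lesssim\sqrt\eta\int F_R^{-1/2}\mathrm dF_R\lesssim\sqrt\eta$. Thus $|\widehat S-S_R|(y)\lesssim e_2(y)$, which is again trivial when $e_2(y)$ is not small.

Consequently

$$
(\varrho(y)-1)^2\lesssim\min\Big(1,\frac\eta{\mathbb P(Y\le y)}\Big)+\min\Big(1,\frac\eta{\mathbb P(Y\ge y)}\Big).
$$

At $y=Y$, both denominators are stochastically at least as large as a uniform variable. The integral against $F_Y$ is therefore $O(\eta\log(1/\eta))$. □

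From now on $P_n$ refers to the block on which (2.9) is minimized. We write $\langle f,g\rangle_n=P_n(fg)$, with norm $\|\cdot\|_n$, and $\varepsilon=(\varepsilon_i)$ denotes independent random signs. The next lemma uses the offset complexity of [13].

**Lemma 4.4.** *Let $\hat g$ minimize (2.9), on the second or third block, over a uniformly bounded class $\mathcal G$ that does not depend on that block. Then*

$$
\mathbb E\|\hat g-q\|^2_{L^2(\mu)}\lesssim\mathbb E\inf_{g\in\mathcal G}\|g-q\|^2_{L^2(\mu)}+\Delta(\mathcal G)+\frac{(\log n)^2}n,\tag{4.4}
$$

*where $\Delta(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\big[\langle\varepsilon,g-q\rangle_n-c\|g-q\|_n^2\big]$ for a constant $c>0$.*

*Proof.* Condition on the other blocks, and let $e$ be the conditional mean of $(\varrho(Y)-1)^2$. For $f=g-q$, the risk (2.9) of $g$ minus that of $q$ is $P_n\ell_f$, where

$$
\ell_f=\frac{\mathbf 1_{\{A=0\}}}{\widehat F(Z)\widehat S(Z)}\big(f(X)^2-2f(X)(Z-q(X))\big).
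$$

We have $P\ell_f=P[\varrho(Y)f^2]-2P[(\varrho(Y)-1)f\,(Y-q)]$ and $c_0^2\le\varrho\le c_0^{-2}$ on $[a,b]$. With $c_1=c_0^2/6$, it follows that

$$
3c_1Pf^2-Ce\le P\ell_f\le CPf^2+Ce.
$$

For any fixed $g_0\in\mathcal G$, minimality of $\hat g$ gives

$$
c_1P(\hat g-q)^2\le Ce+P_n\ell_{g_0-q}+\sup_f\big[(P-P_n)(\ell_f-c_1f^2)-c_1(P+P_n)f^2\big].
$$

By symmetrization, the supremum has mean at most $2\mathbb E\sup_f[\langle\varepsilon,\ell_f-c_1f^2\rangle_n-c_1\|f\|_n^2]$. At each observation, $\ell_f-c_1f^2$ is a $C$-Lipschitz function of $f(X_i)$. The contraction principle remains valid when an arbitrary term independent of $\varepsilon$ is added inside the supremum [15]. It replaces $\ell_f-c_1f^2$ by $Cf$. Taking expectations and applying Lemma 4.3 proves (4.4). □

**Local polynomials.** We encode $u\in\mathcal U$ across scales, in the manner of [11]. Fix an expansion (2.2), and absorb $w_0$ in one component. For each component and each dyadic cube of side $h=2^{-j}$ in $[0,1]^t$, take the Taylor polynomial of degree $r$, at a corner, of the levels up to $j$. Round its coefficients, in the variable $(x-\text{corner})/h$, to multiples of $h^\beta$. The error on the cube is at most a constant times

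$$
\sum_{i\le j}2^{-i\beta}(2^ih)^{r+1}+\sum_{i>j}2^{-i\beta}+h^\beta\lesssim h^\beta,
$$

and the error in the gradient is likewise $O(h^{\beta-1})$.

The *label* of a dyadic cube $Q\subset\Omega$ is the list of these polynomials on its projections $Q_I$. Let $p_Q$ be their sum. Let $p_Q^-$ be the polynomial of the parent of $Q$, with $p_\Omega^-=0$. There is $C_1\ge1$ such that, on a cube $Q$ of side $h$,

$$
|u-p|\le C_1h^\beta,\qquad|\nabla(u-p)|\le C_1h^{\beta-1}\qquad\text{for }p\in\{p_Q,p_Q^-\}.\tag{4.5}
$$

A rounded polynomial differs from that of its parent by $O(h^\beta)$. Given the parent, it therefore has boundedly many possible values. As $u$ varies, we obtain two counts.

(C1) The labels of all cubes of side at least $h$ take at most $\exp(Ch^{-t})$ joint values.

(C2) There are at most $\exp(CN)$ labelled trees with at most $N$ cubes, for $N\ge1$. Here a *tree* is a family of dyadic cubes closed under taking parents.

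Put $\theta=1/(\beta-1)$. Let $\lambda\ge1$ be a power of two, and call the dyadic cubes of side $1/\lambda$ *cells*. The next lemma says that $u$ cannot often cross zero with a large slope. A similar principle underlies the truncation theorem of [2].

**Lemma 4.5.** *Let $u\in\mathcal U$ and $s,\eta>0$.*

(a) $\operatorname{vol}\{|u|\le\eta,\ |\nabla u|\ge s\}\lesssim\eta s^{-1-\theta}$.

(b) *The dyadic cubes $Q$ with $\inf_Q|u|\le3C_1\operatorname{side}(Q)^\beta$ and $\sup_Q|\nabla u|\ge s$ form a tree $\mathcal T(s)$. It has $O(h^{1-d}s^{-\theta})$ cubes of side at least $h$.*

(c) *Let $p$ be a polynomial of degree at most $r$. In a dyadic cube of side $h\ge1/\lambda$, the cells on which the sign of $p$ is not constant have total volume $O(h^{d-1}/\lambda)$.*

*Proof.* (a) We may assume $s\lesssim1$, since otherwise the set is empty. Choose a dyadic $h\asymp s^\theta$ with $C_1h^{\beta-1}\le s/4$. Consider a segment parallel to the $i$th axis in a cube $Q$ of side $h$. On it, $\{|\partial_iu|\ge s\}$ lies in $\{|\partial_ip_Q|\ge3s/4\}$, which is a union of boundedly many intervals. On each interval $u$ is monotone with $|\partial_iu|\ge s/2$, so $\{|u|\le\eta\}$ has length at most $4\eta/s$ there. Integrating and summing over $i$ and $Q$ gives $Ch^{-d}h^{d-1}\eta/s$.

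(b) The tree property is immediate. By Markov's inequality for polynomials, $|\nabla p|$ is at least half its maximum on a fixed fraction of any cube. We count the cubes of side exactly $h$. If $s\le8C_1h^{\beta-1}$, the trivial count $h^{-d}$ suffices.

Otherwise, consider the cubes with $s'\le\sup_Q|\nabla u|<2s'$, where $s'\in\{s,2s,4s,\dots\}$. On such a cube $|u|\lesssim s'h$. By (4.5), $|\nabla u|\ge s'/4$ on a fixed fraction of it. Part (a) bounds their number by $Ch^{1-d}(s')^{-\theta}$. The sums over $s'$ and over the sides are geometric, since $d\ge2$.

(c) On such a cell $p$ is nonconstant and has a zero, so $|p|\le(d/\lambda)\sup|\nabla p|$. Hence a fixed fraction of its points satisfy $\partial_ip\ne0$ and $|p|\le(2d/\lambda)|\partial_ip|$ for some $i$. A nonzero univariate polynomial with complex roots $z_m$ satisfies $|p'/p|(z)\le\sum_m|z-z_m|^{-1}$. On each line parallel to the $i$th axis, these points therefore lie within $2dr/\lambda$ of one of at most $r$ roots. Fubini's theorem finishes the proof. □

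In particular, part (a) gives

$$
\operatorname{vol}\{|u|\le\eta\}\lesssim\eta\qquad\text{for all }u\in\mathcal U^{\tau/8},\ \eta>0.\tag{4.6}
$$

**Bound on the approximation term.** Let $q\in\mathcal F_k$. Drawing $M$ neurons independently from $|\nu|/\|\nu\|_{\mathrm{TV}}$, as in Maurey's argument, gives an $M$-term sum with admissible outer weights and squared error $O(1/M)$. Replace each $u$ by $u^J$. If $k=0$, then $u^J\in\mathcal U^{\tau/2}$ for large $n$, and $\sigma(nu^J)=u_+^0$ outside $\{|u|\le C2^{-J\beta}+1/n\}$. By (2.3) and (4.6),

$$
\inf_{g\in\mathcal H_k}\|g-q\|^2_{L^2(\mu)}\lesssim\frac1M+2^{-(k+1)J\beta}+\frac1n\lesssim\mathcal R_k(n).\tag{4.7}
$$

To prove (i), it remains to bound $\Delta(\mathcal H_k)$.

**Reduction to one neuron.** As in [3, 20], we separate a linear space from a remainder. Let $E$ be the space of functions that are polynomials of degree at most $r$ on each cell. Let $\Pi$ be the orthogonal projection onto $E$ for $\langle\cdot,\cdot\rangle_n$, and put $\varepsilon^\perp=\varepsilon-\Pi\varepsilon$. Then $\mathbb E\|\Pi\varepsilon\|_n^2\lesssim\lambda^d/n$, and

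$$
\langle\varepsilon,f\rangle_n-c\|f\|_n^2\le\frac{\|\Pi\varepsilon\|_n^2}{4c}+\langle\varepsilon^\perp,f\rangle_n.
$$

We have $\mathcal H_1\subset\mathcal F_1$. For $u\in\mathcal U^{\tau/2}$ and $n\ge4/\tau$, the neuron $\sigma(nu)$ is the average over $z\in[0,1]$ of the threshold neurons with inner functions $(u-z/n)/2\in\mathcal U^{\tau/8}$. Since $\varepsilon^\perp$ annihilates constants,

$$
\Delta(\mathcal H_k)\lesssim\frac{\lambda^d}n+\Gamma,\qquad\Gamma:=\mathbb E\sup_u|\langle\varepsilon^\perp,u_+^k\rangle_n|.\tag{4.8}
$$

Here $u$ ranges over $\mathcal U$ if $k=1$ and over $\mathcal U^{\tau/8}$ if $k=0$. This bound involves neither $M$ nor $J$.

Consider a fixed family of at most $\exp(CN)$ functions, where $N\gtrsim1$, with $|\varphi|\le m$ and $\|\varphi\|_{L^2(\Omega)}\le v$. Then

$$
\mathbb E\max_\varphi\|\varphi\|_n^2\lesssim v^2+\frac{m^2N}n,\qquad
\mathbb E\max_\varphi|\langle\varepsilon^\perp,\varphi\rangle_n|\lesssim v\sqrt{\frac Nn}+\frac{mN}n.\tag{4.9}
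$$

The first bound follows from Bernstein's inequality and Assumption 4. It implies the second because, given the design, $\langle\varepsilon^\perp,\varphi\rangle_n$ is sub-Gaussian with variance parameter at most $\|\varphi\|_n^2/n$.

At level $j$, write $h=2^{-j}$ and $\delta=h^\beta$. Let $p_j$ equal $p_Q$ on each cube $Q$ of side $h$, put $p_{-1}=0$, and define the increments

$$
D_j=(p_j)_+^k-(p_{j-1})_+^k.
$$

Call $Q$ *active* if $\inf_Q|p_Q|\le2C_1\delta$. This property is determined by the label, and it implies $\inf_Q|u|\le3C_1\delta$. On an inactive cube, $u$, $p_Q$ and $p_Q^-$ have the same constant sign. There $D_j$ is zero if $k=0$ and a polynomial if $k=1$.

When $h\ge1/\lambda$, call a cell of an active cube *bad* if $p_Q$ or $p_Q^-$ has nonconstant sign on it. On every other cell, $D_j$ is a polynomial of degree at most $r$.

**Bound on $\Gamma$ for threshold neurons.** If $3C_1\delta\le\tau/16$, every active cube belongs to $\mathcal T(\tau/16)$. This covers all but boundedly many levels. Hence there are $O(h^{1-d})$ active cubes at level $j$. By (C1) and (C2), these cubes, their labels and their parents' labels take at most $\exp(CN)$ values, with

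$$
N=\min(h^{-t},h^{1-d})=\delta^{-\kappa}.
$$

The increment $D_j$ is bounded by one and supported in $\{|u|\le C_1\delta\}$. By (4.6), this set has volume $O(\delta)$. If $\delta>1/\lambda$, we replace $D_j$ by its restriction to the bad cells, which changes it by an element of $E$. By Lemma 4.5(c), these cells have total volume $O(1/\lambda)$. Thus (4.9) applies with $m=1$ and $v^2\lesssim\min(\delta,1/\lambda)$.

Stop at a level $j_*$ with $\delta_*\asymp n^{-1/(1+\kappa)}$, so that $\delta_*^{-\kappa}\asymp n\delta_*$. The remainder $f=u_+^0-(p_{j_*})_+^0$ takes values in $\{0,\pm1\}$ and is supported in $\{|p_{j_*}|\le C_1\delta_*\}$. This set lies in the active cubes, has volume $O(\delta_*)$, and has at most $\exp(Cn\delta_*)$ possible values. By (4.9), $\mathbb E\sup\|f\|_n^2\lesssim\delta_*$. Also,

$$
|\langle\varepsilon^\perp,f\rangle_n|\le\|f\|_n^2+\|\Pi\varepsilon\|_n\|f\|_n.
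$$

Summing over the levels, we obtain

$$
\Gamma\lesssim\frac1{\sqrt n}\sum_{j\le j_*}\min(\delta,1/\lambda)^{1/2}\delta^{-\kappa/2}+\delta_*+\frac{\lambda^d}n.\tag{4.10}
$$

If $\kappa<1$, the sum is $O(\lambda^{-(1-\kappa)/2})$, and we take $\lambda\asymp n^{1/(2d+1-\kappa)}$. If $\kappa\ge1$, we take $\lambda=1$. The sum is then $O(\delta_*^{(1-\kappa)/2})=O(\sqrt n\,\delta_*)$ for $\kappa>1$, and $O(\log n)$ for $\kappa=1$. This proves (i) for $k=0$.

**Bound on $\Gamma$ for rectified neurons with $2\beta>t$.** Put

$$
\gamma_1=\beta-\frac t2,\qquad\gamma_2=\frac{3-\kappa}2,\qquad\gamma=\min(\gamma_1,\gamma_2)>0,\qquad\lambda\asymp n^{1/(2d+2\gamma)}.
$$

Stop at a level $j_*$ with $2^{j_*t}\asymp n$. Since $\|\varepsilon^\perp\|_n\le1$, the remainder contributes $O(n^{-\beta/t})$. At levels with $h<1/\lambda$, apply (4.9) to $D_j$ with $m,v\lesssim\delta$ and $N=h^{-t}$. The corresponding quantities $v\sqrt N$ sum to $O(\lambda^{-\gamma_1})$.

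At levels with $\rho:=\lambda h\ge1$, we sort the active cubes by slope. Let

$$
s_Q=\frac{\sup_Q|\nabla p_Q|}{C_1h^{\beta-1}}.
$$

Give $Q$ type $y=1$ if $s_Q<4$, and type $y\in\{2,4,8,\dots\}$ if $2y\le s_Q<4y$. The type is determined by the label, and only types $y\lesssim h^{1-\beta}$ occur.

By (4.5), active cubes of type $y\ge2$ lie in $\mathcal T(yh^{\beta-1})$. By Lemma 4.5(b), this tree has $O(h^{-d}y^{-\theta})$ cubes of side at least $h$. For $y=1$ the full dyadic tree satisfies the same bound. Now use (C1) if $t<d$ and (C2) if $t=d$. The cubes of type $y$, their labels and their parents' labels take at most $\exp(CN)$ values, where

$$
N=h^{-t}y^{-\theta(t-t')}\gtrsim1.
$$

On each bad cell in a cube of type $y$, let $\varphi_{j,y}$ be $D_j$ minus its value at the centre of the cell. Set $\varphi_{j,y}=0$ elsewhere. Then $D_j-\sum_y\varphi_{j,y}\in E$. On a cube of type $y$, the function $D_j$ is $O(\delta)$ and has Lipschitz constant $O(yh^{\beta-1})$. Together with Lemma 4.5(c), this gives

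$$
|\varphi_{j,y}|\lesssim\delta\min(1,y/\rho),\qquad\operatorname{vol}\{\varphi_{j,y}\ne0\}\lesssim y^{-\theta}/\rho.
$$

Put $\zeta=\theta(1+t-t')/2$. When (4.9) is applied to the $\varphi_{j,y}$, the quantities $v\sqrt N$ sum to at most a constant times

$$
S=\lambda^{-\gamma_1}\sum_{1\le\rho\le\lambda}\rho^{\gamma_1-1/2}\sum_{1\le y\lesssim h^{1-\beta}}y^{-\zeta}\min(1,y/\rho),\tag{4.11}
$$

where both sums run over powers of two.

If $\zeta\ge1$, then $\gamma_1\le(3-t')/2\le1$, and the inner sum is $O((1+\log\rho)/\rho)$. Hence $S\lesssim\lambda^{-\gamma_1}$.

If $\zeta<1$, the inner sum is $O(\rho^{-1}\min(\rho,h^{1-\beta})^{1-\zeta})$. Put $\rho_*=\lambda^{1-1/\beta}$ and $\alpha=\gamma_1-\frac12-\zeta$. Since $h^{1-\beta}/\rho=(\rho_*/\rho)^\beta$,

$$
S\lesssim\lambda^{-\gamma_1}\sum_\rho\rho^\alpha\min\big(1,(\rho_*/\rho)^{\beta(1-\zeta)}\big).
$$

The definitions give

$$
\alpha-\beta(1-\zeta)=-t'/2,\qquad(1-1/\beta)\alpha=\gamma_1-\gamma_2.
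$$

By the first identity, the terms with $\rho>\rho_*$ sum to $O(\rho_*^\alpha)$. The others sum to $O(\max(1,\rho_*^\alpha))$ if $\alpha\ne0$, and to $O(\log n)$ if $\alpha=0$. By the second identity, $\lambda^{-\gamma_1}\rho_*^\alpha=\lambda^{-\gamma_2}$. In all cases $S\lesssim\lambda^{-\gamma}$, with an additional factor $\log n$ if $\gamma_1=\gamma_2$.

There are $O(j+1)$ types at level $j$. The terms $mN/n$ in (4.9) therefore sum to at most

$$
\frac Cn\sum_{j\le j_*}(j+1)h^{\beta-t}\lesssim(\log n)^2\big(n^{-1}+n^{-\beta/t}\big)\lesssim n^{-2\beta/(2\beta+t)},
$$

where the last step uses $2\beta>t$. Finally,

$$
\frac{\lambda^d}n\asymp\frac{\lambda^{-\gamma}}{\sqrt n}\asymp n^{-\frac{d+2\gamma}{2d+2\gamma}},
$$

which is the larger of the first two terms of $\mathcal R_1(n)$. This proves (i) in the present case.

**Rectified neurons with $2\beta\le t$.** Here we drop the negative term in $\Delta(\mathcal H_1)$ and use the finite resolution. Each feature satisfies $\mathbb E|\langle\varepsilon,\psi_{j,l}\rangle_n|\lesssim n^{-1/2}$. The contraction principle and (2.2) give

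$$
\Delta(\mathcal H_1)\lesssim\frac1{\sqrt n}+\mathbb E\sup_{u\in\mathcal U_J}|\langle\varepsilon,u\rangle_n|\lesssim\frac1{\sqrt n}\sum_{j\le J}2^{j(t/2-\beta)}.
$$

For $J=J_n$ this is $O(n^{-2\beta/(2\beta+t)})$, with an additional factor $\log n$ if $2\beta=t$. Part (i) is proved.

**Adaptation.** For a fixed $f$, we have $\mathbb E\exp\{2cn(\langle\varepsilon,f\rangle_n-c\|f\|_n^2)\}\le1$. Hence $\Delta(\mathcal G)\lesssim(\log|\mathcal G|)/n$ for a finite class. The $O(\log n)$ candidates are uniformly bounded, so Lemma 4.4 applies to them on the third block.

Let $\beta'$ be the largest grid point not exceeding $\beta$. Then $q$ belongs to the class with smoothness $\beta'$. Since $\beta-\beta'\le1/\log n$, the two rates differ by a bounded factor. For noncritical $\beta$, the case distinctions above are unchanged as $\beta'\uparrow\beta$, and the ratios of the geometric series stay away from one. The constants in (i) thus remain bounded, and (ii) follows.

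**Lower bounds.** We use the following form of Assouad's lemma.

**Lemma 4.6.** *Let $f_\vartheta=f_0+\sum_{i=1}^N\vartheta_i\varphi_i$ for $\vartheta\in\{0,1\}^N$. Suppose that each $f_\vartheta$ is an integral as in (2.5) with $\|\nu\|_{\mathrm{TV}}\lesssim1$. Suppose also that, in $L^2(\Omega)$,*

$$
\|\varphi_i\|^2\lesssim v^2,\qquad\Big\|\sum_ic_i\varphi_i\Big\|^2\gtrsim v^2\sum_ic_i^2\quad\text{for all real }c_i.
$$

*If $v^2\asymp1/n$, the minimax risk in* (iii) *is at least $cN/n$.*

*Proof.* For a small constant $c'$, the functions $q_\vartheta=(a+b)/2+c'f_\vartheta$ belong to $\mathcal F_k$ and take values in the middle half of $[a,b]$. Let $Y\in\{a,b\}$ have conditional mean $q_\vartheta$. For neighbouring vertices, the Kullback–Leibler divergence between the complete samples is $O(c'^2nv^2)$, which is at most $1/2$ for small $c'$. Squared distances are at least $cv^2$ times the Hamming distance. Assouad's lemma [22, Theorem 2.12] gives the bound $cNv^2$. It also holds for censored samples, which can be simulated from complete ones. □

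Fix a smooth function $\chi:\mathbb R\to[0,1]$ supported in $(0,1)$ and equal to one on $[1/4,3/4]$. For a cube $Q$, let $\chi_Q$ be its tensor product rescaled to $Q$. We call the image of the middle box the *plateau* of $Q$.

**Many curved edges.** This construction combines the boundary perturbations of [12] with nearly orthogonal ridge functions, as in [20]. Ridges modulated by a second layer also appear in Maiale's work [14] on approximation at bounded norm.

Let $1/h$ be a large integer, and now put $\lambda=h^{-\beta}$. Let $Q$ run over the $\lambda^\kappa$ grid cubes of side $h$ in the first $t'$ coordinates. Write $\bar x=(x_1,\dots,x_{d-1})$. Set $h_i=h$ for $i\le t'$ and $h_i=1$ for $t'<i<d$. Consider the slopes and offsets

$$
\omega\in\Big[0,\frac1{8d}\Big]^{d-1},\quad\omega_i\in\frac{4\pi}{\lambda h_i}\mathbb Z,\qquad m\in\Big[\frac38,\frac58\Big]\cap\frac{2\pi}\lambda\mathbb Z.
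$$

There are $\asymp\lambda^{d-\kappa}$ pairs $(\omega,m)$. Choose any $D$ of them. With $G_0(z)=z_+^0$, $G_1=\sigma$ and $z_{\omega,m}=\lambda(x_d+\omega\cdot\bar x-m)$, define

$$
f_\vartheta=\frac{\lambda^{-k}}D\sum_{\omega,m}G_k\Big(z_{\omega,m}+\sum_Q\vartheta_{\omega,m,Q}\,\chi_Q\Big).\tag{4.12}
$$

Write the argument of $G_k$ as $\lambda u$. By (2.4), $cu$ and $c(u-1/\lambda)$ belong to $\mathcal U$. Since $\partial_du=1$, we have $cu\in\mathcal U^{\tau_0}$ for $\tau_0\le c$. Also $\lambda^{-1}\sigma(\lambda u)=u_+-(u-1/\lambda)_+$. Hence $f_\vartheta$ has the representation required by Lemma 4.6.

The bumps have disjoint supports, so $f_\vartheta$ is affine in $\vartheta$. Its increments are $\lambda^{-k}/D$ times

$$
e_{\omega,m,Q}=G_k(z_{\omega,m}+\chi_Q)-G_k(z_{\omega,m}).
$$

This function is bounded by one and vanishes unless $\chi_Q\ne0$ and $|z_{\omega,m}|\le1$. Its squared norm is therefore $O(\lambda^{-1-\kappa})$, and its support in $x_d$ lies inside $(0,1)$.

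Different cubes give disjoint supports, so fix $Q$. Over its plateau, $e_{\omega,m,Q}=\Psi(z_{\omega,m})$ with $\Psi=G_k(\cdot+1)-G_k$. The Fourier transform of $\Psi$ has modulus $|2\sin(\xi/2)/\xi|^{k+1}$, which is bounded below on $[1,2]$. Plancherel's theorem in $x_d$ gives

$$
\Big\|\sum_{\omega,m}c_{\omega,m}e_{\omega,m,Q}\Big\|^2\gtrsim\lambda^{-2}\int_\lambda^{2\lambda}\!\int\Big|\sum_{\omega,m}c_{\omega,m}\exp\{\mathrm i\xi(\omega\cdot\bar x-m)\}\Big|^2\mathrm d\bar x\,\mathrm d\xi,
$$

where the first $t'$ coordinates of $\bar x$ are restricted to the plateau.

For fixed $\xi$, this region contains a box with sides $\lambda h_i/(2\xi)\in[h_i/4,h_i/2]$. The functions $\exp(\mathrm i\xi\omega\cdot\bar x)$ are orthogonal on that box. The functions $\xi\mapsto\exp(-\mathrm i\xi m)$ are orthogonal on $[\lambda,2\lambda]$. The right-hand side is thus at least $c\lambda^{-1-\kappa}\sum c_{\omega,m}^2$.

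Lemma 4.6 applies with

$$
v^2=\lambda^{-2k-1-\kappa}D^{-2},\qquad N=D\lambda^\kappa,
$$

once $h$ is chosen so that $v^2\asymp1/n$. Using all pairs gives $N\asymp\lambda^d$ and $n\asymp\lambda^{2d+2k+1-\kappa}$. Then $N/n$ has the order of the first term of $\mathcal R_k(n)$. Using one pair, with $k=0$, gives $n^{-1/(1+\kappa)}$.

**Many small oscillating neurons.** Let $k=1$, and let $1/h$ be a power of two. Now $Q$ runs over the grid cubes of side $h$ in the first $t$ coordinates. Take a Hadamard matrix of order $1/h$ with entries $(-1)^{\epsilon(i,l)}$, where $\epsilon(i,l)\in\{0,1\}$ and $0\le i,l<1/h$. For a vector $\omega=(\omega_{t+1},\dots,\omega_d)$ of row indices, put

$$
z_\omega(x)=\sum_{i>t}\sum_l\epsilon(\omega_i,l)\,\chi(x_i/h-l).
$$

Choose any $D$ of these $h^{t-d}$ vectors. Let $G$ interpolate linearly the values $G(m)=(-1)^m$ for $m=0,\dots,d$, and define

$$
f_\vartheta=\frac{h^\beta}D\sum_\omega G\Big(z_\omega+\sum_Q\vartheta_{\omega,Q}\,\chi_Q\Big).\tag{4.13}
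$$

On $[0,d]$, the function $G$ is a fixed linear combination of the functions $(z-m)_+$ with $-1\le m<d$. Homogeneity and (2.4) give the representation required by Lemma 4.6.

The increment $G(z_\omega+\chi_Q)-G(z_\omega)$ is bounded by two and supported on a set of volume $h^t$. Restrict the first $t$ coordinates to the plateau of $Q$, and each remaining coordinate to the union of the plateaus of its grid intervals. This leaves a set of volume $2^{-d}h^t$, on which the increment equals $-2(-1)^{z_\omega}$. By the Hadamard property, these functions are orthogonal there for different $\omega$.

Lemma 4.6 therefore applies with $v^2=h^{2\beta+t}D^{-2}$ and $N=Dh^{-t}$. The choice $D=h^{t-d}$ gives the second term of $\mathcal R_1(n)$, and $D=1$ gives the third. This proves (iii) and the theorem. □

**Corollary 4.7.** *Under Assumption 5, if $\beta$ is not critical, the logarithm of the $\eta$-covering number of $\mathcal F_k$ in $L^2(\Omega)$ has exact order $\eta^{-p_k}$ as $\eta\to0$, where*

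$$
p_0=\max\Big(\frac{2d}{d+1-\kappa},\,2\kappa\Big),\qquad p_1=\max\Big(\frac{2d}{d+3-\kappa},\,\frac{2d}{d+2\beta-t},\,\frac t\beta\Big).
$$

*Proof.* We have $\mathcal R_k(n)\asymp n^{-2/(2+p_k)}$. The Varshamov–Gilbert bound [22, Lemma 2.9] extracts from each family above $\exp(cN)$ functions at mutual distance at least $c\sqrt{N/n}$. This gives the lower bound.

For the upper bound, consider $m$ functions $f_i\in\mathcal F_k$ that are $\eta$-separated and lie in a ball of radius $2\eta$. Use $(a+b)/2+c'f_i$ as regression functions for uncensored responses in $\{a,b\}$ with uniform design. By (4.2), a sample of size $C\eta^{-2-p_k}$ identifies $i$ with probability at least $3/4$. The pairwise divergences are $O(\eta^2)$ per observation, so Fano's inequality gives $\log m\lesssim\eta^{-p_k}$. Summing this bound over the radii $\eta,2\eta,4\eta,\dots$ bounds the logarithm of the covering number. □

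## 5. Comparison with Plain Networks and Wavelet Series

### 5.1. Design.

The simulations in [5] favour the WNN over a plain network. We prove a separation on one explicit target. Let $x_0$ be the centre of $\Omega$, and put

$$
q_k(x)=\frac{a+b}2+c\Big(\frac1{16}-\|x-x_0\|_2^2\Big)_+^k.
$$

The inner function is an additive quadratic with a nondegenerate zero set. For small $c$ and $\tau_0$, the function $q_k$ thus lies in $\mathcal F_k$ for $t=1$ and every $\beta\in(1,r]$. The competitors are all functions

$$
g(x)=\sum_ma_m\sigma_m(\omega_m^\top x+b_m)+\sum_{j,l}w_{j,l}\psi_{j,l}(x),\qquad\sum_m|a_m|+\sum_{j,l}|w_{j,l}|\le\Lambda.\tag{5.1}
$$

Here the $\psi_{j,l}$ are the $d$-variate wavelets, and the $\sigma_m$ are arbitrary measurable functions bounded by one. The width, the resolution and the inner weights are unrestricted. The use of a radial target against shallow networks follows Eldan and Shamir [7].

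### 5.2. Results and discussion.

**Proposition 5.1.** *If $d>2k+2$ and $\Lambda\ge1$, every $g$ of the form (5.1) satisfies*

$$
\|g-q_k\|^2_{L^2(\Omega)}\ge c\,\Lambda^{-(4k+2)/(d-2k-2)}.
$$

*Proof.* Move the origin to $x_0$, and put $s_0=1/16$. Choose $\phi\in C_c^\infty(-1,1)$ with $\phi^{(d-1-k)}(0)\ne0$. For large $\lambda$, the function

$$
T(x)=\phi^{(d)}\big(\lambda(\|x\|_2^2-s_0)\big)
$$

is supported in the cube and satisfies $\|T\|^2\lesssim1/\lambda$. Polar coordinates give

$$
\big\langle T,(s_0-\|x\|_2^2)_+^k\big\rangle=c\lambda^{-1-k}\big(\phi^{(d-1-k)}(0)+O(1/\lambda)\big).
$$

The integral of $T$ over a hyperplane at signed distance $z$ from the origin is $c\lambda^{-(d-1)/2}\Theta(\lambda(s_0-z^2))$, where

$$
\Theta(y)=\int\phi^{(d)}(v)\,(v+y)_+^{(d-3)/2}\,\mathrm dv.
$$

This function is locally bounded and vanishes for $y<-1$. Integrating by parts $d$ times shows that it is $O(y^{-2})$ as $y\to\infty$. Integration in $z$ now bounds the inner product of $T$ with any ridge function bounded by one, including the constant one, by $C\lambda^{-(d+1)/2}$.

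If $2^j\ge\lambda$, then $|\langle T,\psi_{j,l}\rangle|\lesssim\|\psi_{j,l}\|_{L^1}\lesssim\lambda^{-d/2}$. If $2^j<\lambda$, consider

$$
s\longmapsto s^{d/2-1}\int_{\mathbb S^{d-1}}\psi_{j,l}(\sqrt s\,\omega)\,\mathrm d\omega.
$$

For $s$ near $s_0$, the integrand is supported on a set of measure $O(2^{-j(d-1)})$. The $d$th derivative of this function is therefore $O(2^{j(d/2+1)})$. Integrating by parts $d$ times gives $|\langle T,\psi_{j,l}\rangle|\lesssim\lambda^{-d-1}2^{j(d/2+1)}\le\lambda^{-d/2}$.

It follows that $|\langle T,q_k-g\rangle|\ge c\lambda^{-1-k}-C\Lambda\lambda^{-d/2}$. Choose $\lambda^{d/2-1-k}$ to be a large multiple of $\Lambda$. The Cauchy–Schwarz inequality then yields $\|q_k-g\|^2\gtrsim\lambda^{-1-2k}$. □

Suppose that the design is uniform. An estimator with values in (5.1), where $\Lambda$ is a fixed power of $n$, has rate exponent $O(1/d)$ at $q_k$, however it is trained. The WNN estimator has exponent above $1/2$ at the same target in every dimension. For $k=0$ and $\Lambda\le n$, the WNN is polynomially better as soon as $d\ge6$. The proposition does not cover a truncation applied after (5.1), which is a further nonlinear layer.

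## 6. Conclusion

Under Assumptions 1–5, we have determined the minimax exponent for wavelet neural networks of unrestricted width and bounded total outer weight, with rectified or nondegenerate threshold neurons. Away from the critical values of $\beta$, the risk and the metric entropy are determined up to constants, and one data-driven IPW estimator attains all the rates. The proofs identify three sources of difficulty: a single rough neuron, many neurons with curved zero sets, and, in the rectified case, many small neurons that oscillate around zero.

Four questions are not settled here: (i) the exact logarithmic factor at the critical values of $\beta$; (ii) inner smoothness $\beta\le1$; (iii) the dependence of the constants on $d$; and (iv) efficient computation, since our estimator is a global minimizer of a nonconvex criterion.

## References

1. Boucheron, S., Bousquet, O., & Lugosi, G. (2005). Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, *9*, 323–375.
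2. Bourdaud, G., & Meyer, Y. (1991). Fonctions qui opèrent sur les espaces de Sobolev. *Journal of Functional Analysis*, *97*(2), 351–360.
3. Bousquet, O., Koltchinskii, V., & Panchenko, D. (2002). Some local measures of complexity of convex hulls and generalization bounds. *Proceedings of the 15th Conference on Computational Learning Theory*. arXiv:math/0405340.
4. Carl, B., Kyrezi, I., & Pajor, A. (1999). Metric entropy of convex hulls in Banach spaces. *Journal of the London Mathematical Society*, *60*(3), 871–896.
5. Douas, R., & Kharfouchi, S. (2026). Wavelet neural network modeling under censoring. *Gulf Journal of Mathematics*, *23*(1), 1–10.
6. Douas, R., Laroussi, I., & Kharfouchi, S. (2023). Incomplete least squared regression function estimator based on wavelets. *Journal of Siberian Federal University. Mathematics & Physics*, *16*(2), 204–215.
7. Eldan, R., & Shamir, O. (2016). The power of depth for feedforward neural networks. *Proceedings of the 29th Conference on Learning Theory*, 907–940.
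8. Idiou, G., Bourezaz, H., & Laroussi, I. (2025). Neural network and least square estimator. *Gulf Journal of Mathematics*, *20*(2), 147–161.
9. Imaizumi, M., & Fukumizu, K. (2022). Advantage of deep neural networks for estimating functions with singularity on hypersurfaces. *Journal of Machine Learning Research*, *23*(111), 1–54.
10. Kebabi, K., Laroussi, I., & Messaci, F. (2011). Least squares estimators of the regression function with twice censored data. *Statistics and Probability Letters*, *81*(11), 1588–1593.
11. Kolmogorov, A. N., & Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, *14*(2), 3–86.
12. Korostelev, A. P., & Tsybakov, A. B. (1993). *Minimax theory of image reconstruction*. Springer-Verlag.
13. Liang, T., Rakhlin, A., & Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. *Proceedings of the 28th Conference on Learning Theory*, 1260–1285.
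14. Maiale, F. P. (2026). Depth separation for norm-constrained ReLU networks and a conjecture of Yang and Zhou. arXiv:2612.20642.
15. Meir, R., & Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, *4*, 839–860.
16. Nakhleh, J., & Nowak, R. D. (2026). Deep neural variation spaces: A unifying perspective on depth and complexity. arXiv:2607.05546.
17. Parhi, R., & Nowak, R. D. (2023). Near-minimax optimal estimation with shallow ReLU neural networks. *IEEE Transactions on Information Theory*, *69*(2), 1125–1140.
18. Patilea, V., & Rolin, J.-M. (2006). Product-limit estimators of the survival function with twice censored data. *Annals of Statistics*, *34*(2), 925–938.
19. Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Annals of Statistics*, *48*(4), 1875–1897.
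20. Siegel, J. W., & Xu, J. (2024). Sharp bounds on the approximation rates, metric entropy, and n-widths of shallow neural networks. *Foundations of Computational Mathematics*, *24*, 481–537.
21. Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, *10*(4), 1040–1053.
22. Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. Springer.
23. Yang, Y., & Zhou, D.-X. (2024). Nonparametric regression using over-parameterized shallow ReLU neural networks. *Journal of Machine Learning Research*, *25*. arXiv:2306.08321.
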